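\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eop}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\title{Censored expectiles beyond the end of follow-up:\\ a sharp root-$n$ condition and convergence rates\\ in the accelerated failure time model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an accelerated failure time model whose errors are unbounded and independent of the covariates and of the censoring time. Each conditional expectile of the survival time, or of its logarithm, is determined by the slopes and by one number that depends on the whole error tail. For the mean of the logarithm, Ding and Nan (2015) proved that this number can be estimated consistently under finite follow-up, and left the limit distribution open. Assuming identifiability, moment conditions and finite Fisher information, we find an explicit sequence $r_n$ which is the minimax rate on a neighbourhood of the error law when the slopes are known. With any root-$n$ consistent slopes, an interpolated Kaplan--Meier estimator attains $r_n$ at every such law. If the error density is eventually nonincreasing, one integral decides between two cases: either this estimator has a root-$n$ linear expansion, or no estimator is root-$n$ consistent uniformly on the neighbourhood. Under fourth moments of the covariates and a mild tail condition, the same holds for the ordinary plug-in estimator, whose non-normal limit we also obtain for regularly varying tails. With Gaussian covariates and errors and bounded independent censoring, the rate is $n^{-\min(R^2,1/2)+o(1)}$, where $R^2$ is the coefficient of determination.

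\medskip
\noindent\textbf{Keywords}: accelerated failure time, right-censoring, expectile, mean survival time, Kaplan--Meier estimator, minimax rate.\\
\textbf{MSC 2020 Subject Classification}: 62N01, 62N02, 62G20, 62C20.
\end{abstract}

\section{Introduction}
One reason to prefer the accelerated failure time (AFT) model to a hazard model is that it predicts the survival time directly. Its slopes can be estimated at rate $n^{-1/2}$ by rank methods, even when follow-up is short (Tsiatis, 1990; Ying, 1993; Fygenson and Ritov, 1994). Relevant variables can be selected by adding the adaptive LASSO penalty of Zou (2006), as in Cai, Huang and Tian (2009). A prediction, however, also needs the location of the error distribution.

The expectiles of Newey and Powell (1987) are a family of such locations which includes the mean. For right-censored data, Seipp et al.\ (2021) and Ciuperca (2024, 2025) estimate them with inverse probability of censoring weights. The starting point of the present work is Ciuperca (2024), who studies root-$n$ asymptotics and variable selection for the AFT model with i.i.d.\ errors and bounded covariates. Such weights remove the censoring bias only if the censoring time can exceed every possible failure time. This fails when the errors are unbounded and the study has a finite length. Moreover, in this model all expectile levels have the same slopes. The level acts only through the intercept, which is exactly the coefficient that depends on the unobserved tail.

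The difficulty with the intercept goes back to Buckley and James (1979), who considered that in general it cannot be estimated consistently. Lai and Ying (1991) obtained consistency under boundedness and long follow-up assumptions. Van Keilegom and Akritas (1999) showed that a regression model transfers tail information from lightly censored to heavily censored subjects. Wang et al.\ (2008) conjectured that an unbounded covariate makes the intercept estimable for any length of follow-up. Ding and Nan (2015) proved this, using the mean of a truncated Kaplan--Meier estimator of the residuals. In their concluding section they note that only a trimmed mean is known to be root-$n$ estimable, and they leave the asymptotic distribution of the intercept estimator open. To our knowledge it has remained so, and the best possible rate is not known for an unspecified error law.

Without covariates, Kaplan--Meier means are well understood in the root-$n$ case (Gill, 1983; Schick, Susarla and Koul, 1988; Stute, 1995; Akritas, 2000). These results do not apply to estimated residuals, because at a wrong slope the residual failure and censoring times are dependent. The perturbation is largest for subjects with extreme covariates, and under finite follow-up these are the only subjects who carry information on the tail. Parameters of this kind are said to be identified at infinity; see Andrews and Schafgans (1998) and Khan and Tamer (2010) for other models.

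We obtain four results, for every expectile level and on both the logarithmic and the original time scale. All of them assume errors independent of the covariates and censoring, finite Fisher information, identifiability and moment conditions. First, we determine the minimax rate $r_n$ around the error law when the slopes are known. Second, for any root-$n$ consistent slope estimator and square-integrable covariates, we construct an estimator which attains $r_n$ at each law and uses no truncation level. It has a root-$n$ linear expansion under a condition which, for eventually nonincreasing error densities, is also necessary for locally uniform root-$n$ estimation. Third, under fourth moments and a mild tail condition, the same is true of the untruncated plug-in estimator. With Gehan slopes this gives its asymptotic normality and answers the question of Ding and Nan. Fourth, for regularly varying tails on the other side of the threshold, we find its non-normal limit law.

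The proofs use the martingale method of Gill (1983) and Le Cam's discretization of a preliminary estimator (see Bickel, 1982; Klaassen and Putter, 2005). Two further steps carry them to the end of the data. One shows that finite Fisher information compensates for the displacement of the censoring times, however irregular their law (Lemma \ref{L2}). The other bounds the change in a Kaplan--Meier integral by counting the residuals that exchange ranks.

Section \ref{S2} contains the model and the assumptions, and Section \ref{S3} the estimators and the main results. Section \ref{S4} applies them to Gaussian designs. All proofs are in Section \ref{S5}.

\section{Model and assumptions}\label{S2}
Vectors are columns, $\|\cdot\|$ is the Euclidean norm, $x_+=\max(x,0)$ and $0/0=0$. The letter $c$ denotes positive constants that do not depend on $n$. Integrals without limits are over $\R$.

The failure times satisfy
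\begin{equation}\label{model}
\log T_i=\X_i^\top\be^0+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with $\X_i\in\R^p$. The errors are not centered, so they contain the intercept. For censoring times $\mathcal C_i>0$, we observe $\X_i$, $Y_i=\min(T_i,\mathcal C_i)$ and $\delta_i=\ind_{T_i\le\mathcal C_i}$. The dimension $p$ is fixed, except in Theorem \ref{T3}(ii).

Let $F$, $S=1-F$, $f$, $\lambda=f/S$ and $\Lambda=-\log S$ be the distribution function, survival function, density, hazard and cumulative hazard of $\varepsilon$. The residuals and the residual censoring times are
\[
Z_i(\bb)=\log Y_i-\X_i^\top\bb,\qquad D_i=\log\mathcal C_i-\X_i^\top\be^0,\qquad Z_i=Z_i(\be^0)=\min(\varepsilon_i,D_i).
\]
We put
\[
K(t)=\PP[D\ge t],\qquad H(t)=\PP[Z\ge t]=S(t)K(t),\qquad \overline{\X}(t)=\E[\X\mid D\ge t].
\]

Fix $\tau\in(0,1)$, and let $\phi$ be either $\phi(t)=t$ or $\phi(t)=\exp(t)$. For a distribution function $G$, let $\mu(G)$ be the root $m$ of
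\begin{equation}\label{expec}
\int|\tau-\ind_{\phi(t)<m}|\,(\phi(t)-m)\,dG(t)=0 .
\end{equation}
Our target is $\mu=\mu(F)$, the $\tau$-expectile of $\phi(\varepsilon)$. For $\phi(t)=t$, the $\tau$-expectile of $\log T$ given $\X=\mathbf x$ is $\mathbf x^\top\be^0+\mu$. For $\phi=\exp$, that of $T$ is $\mu\exp(\mathbf x^\top\be^0)$. When $\tau=1/2$, we obtain the usual intercept and the mean survival time.

The assumptions are the following.
\begin{description}
\item[(A1)] The $(\X_i,\mathcal C_i,\varepsilon_i)$ are i.i.d., and $\varepsilon$ is independent of $(\X,\mathcal C)$.
\item[(A2)] $f$ is absolutely continuous and $I=\int f'^2/f<\infty$.
\item[(A3)] $H(t)>0$ for all $t$. Moreover, $\E|\phi(\varepsilon)|<\infty$ and $\E[\phi(\varepsilon)^2\ind_{\varepsilon<0}]<\infty$.
\item[(A4)] $\E\|\X\|^2<\infty$.
\item[(A5)] The slope estimator satisfies $\widehat\be_n-\be^0=O_\PP(n^{-1/2})$.
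\end{description}
The censoring time may depend on $\X$ and may have atoms. It may also be bounded, provided that $D$ is unbounded above. For errors unbounded above, $H>0$ is necessary for identification: if $K(t)=0$, the data say nothing about the shape of $F$ beyond $t$. Proposition \ref{P1} gives estimators satisfying (A5). The ordinary plug-in estimator needs one more assumption.
\begin{description}
\item[(A6)] For some $\kappa\in(0,1/4)$, the functions $S^\kappa$ and $K^\kappa$ are Lipschitz on a half-line $[t_*,\infty)$.
\end{description}
This allows the hazards of $\varepsilon$ and $D$ to grow as fast as $S^{-\kappa}$ and $K^{-\kappa}$.

We now define the quantities that govern the problem. Let $t_0=\phi^{-1}(\mu)$ and
\[
d_\tau=\tau S(t_0)+(1-\tau)F(t_0),\qquad w(t)=|\tau-\ind_{t<t_0}|\,\phi'(t),\qquad A(t)=\int_t^\infty S(s)w(s)\,ds .
\]
For $r\ge0$, put $A_r=(A-r)_+$ and
\begin{equation}\label{V}
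V(r)=\int\frac{A_r^2}{H}\,d\Lambda+\sup_{t\ge t_0}\frac{A_r(t)^2}{H(t)} .
\end{equation}
Under (A3), $V$ is finite, continuous and nonincreasing on $(0,\infty)$. Hence
\begin{equation}\label{rn}
V(r_n)=n\,r_n^2
\end{equation}
has a unique positive solution. We have $r_n\to0$ and $nr_n^2\uparrow V(0)\in(0,\infty]$. Thus $r_n$ is of order $n^{-1/2}$ if and only if $V(0)<\infty$. The condition for a root-$n$ linear expansion will be
\begin{equation}\label{N}
\sigma^2=\int\frac{A^2}{H}\,d\Lambda<\infty\qquad\text{and}\qquad\lim_{t\to\infty}\frac{A(t)^2}{H(t)}=0 .
\end{equation}
Finally, $M_i(t)=\delta_i\ind_{Z_i\le t}-\Lambda(\min(t,Z_i))$ is the counting process martingale of subject $i$.

\section{Estimators and asymptotic behavior}\label{S3}
Let $\widehat S_\bb=1-\widehat F_\bb$ be the Kaplan--Meier estimator computed from $(Z_i(\bb),\delta_i)_{i\le n}$, with any remaining mass placed on the largest residual. The oracle and plug-in estimators are
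\[
\mu_n^\circ=\mu(\widehat F_{\be^0}),\qquad\widehat\mu_n=\mu(\widehat F_{\widehat\be_n}).
\]
Like the estimator of Ciuperca (2024), $\widehat\mu_n$ minimizes an expectile loss with Kaplan--Meier weights. Here the weights are computed on the residual scale instead of the time scale.

For the third estimator, write $\widehat\be_n=\sum_{j=0}^p\pi_j\bb_j$ as a convex combination of vertices of a cube of the lattice $n^{-1/2}\mathbb Z^p$ which contains it, by any measurable rule. The interpolated estimator is
\[
\widetilde\mu_n=\mu\Big(\sum_{j=0}^p\pi_j\widehat F_{\bb_j}\Big).
\]

We begin with what can be achieved when the slopes are known. For $\eta\in(0,1]$, let $\mathcal F_\eta$ be the set of error laws $G$ which satisfy (A2), agree with $F$ on $(-\infty,t_0]$, and have a hazard $\lambda_G$ with $\int|\lambda_G-\lambda|\le\eta$. Let $\PP_G$ be the law of the data when $G$ replaces $F$.

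\begin{theorem}\label{T1}
Under (A1)--(A3), for every $\eta\in(0,1]$:\\
(i) $\displaystyle\lim_{x\to\infty}\limsup_n\sup_{G\in\mathcal F_\eta}\PP_G\big[|\mu_n^\circ-\mu(G)|>x\,r_n\big]=0$.\\
(ii) There is $c>0$ such that, for all large $n$, every estimator $m_n$ satisfies
\[
\sup_{G\in\mathcal F_\eta}\PP_G\big[|m_n-\mu(G)|\ge c\,r_n\big]\ge1/5,
\]
even if it uses $\be^0$ and the law of $(\X,\mathcal C)$.
\end{theorem}

The next theorem shows that estimating the slopes does not slow down this rate. Its statements hold at each fixed law; we do not claim uniformity over $\mathcal F_\eta$.

\begin{theorem}\label{T2}
Under (A1)--(A5):\\
(i) $\widetilde\mu_n-\mu=O_\PP(r_n)$.\\
(ii) If (\ref{N}) holds, the integral $\vv=\int A\lambda'\,\overline{\X}\,dt$ converges absolutely, and
\begin{equation}\label{exp}
\sqrt n(\widetilde\mu_n-\mu)=-\frac1{d_\tau}\bigg\{\frac1{\sqrt n}\sum_{i=1}^n\int\frac AH\,dM_i+\vv^\top\sqrt n(\widehat\be_n-\be^0)\bigg\}+o_\PP(1).
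\end{equation}
The summands are centered and have variance $\sigma^2$.\\
(iii) If (\ref{N}) holds, $\sigma^2$ is estimated consistently by $n\sum_i\delta_i\widehat A(Z_i(\bb_0))^2/N_i^2$. Here $N_i=\#\{j:Z_j(\bb_0)\ge Z_i(\bb_0)\}$, and $\widehat A$ is $A$ computed from $\widehat F_{\bb_0}$ in place of $F$.
\end{theorem}

No density estimate is needed for $\vv$. By (\ref{exp}), adding $n^{-1/2}$ to the $j$th component of $\widehat\be_n$ changes $\sqrt n\,\widetilde\mu_n$ by $-v_j/d_\tau+o_\PP(1)$. For the usual error laws, the two theorems reduce to a single integral test.

\begin{corollary}\label{C1}
Assume (A1)--(A5), and let $f$ be nonincreasing on some right half-line. If $\sigma^2<\infty$, then (\ref{N}) and (\ref{exp}) hold. If $\sigma^2=\infty$, then no estimator is root-$n$ consistent uniformly on $\mathcal F_\eta$, however small $\eta$ is.
\end{corollary}

We turn to the plug-in estimator.

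\begin{theorem}\label{T3}
Assume (A1)--(A3) and (A6).\\
(i) If (A5) holds and $\E\|\X\|^4<\infty$, then $\widehat\mu_n-\mu=O_\PP(r_n)$. Under (\ref{N}), expansion (\ref{exp}) then holds for $\widehat\mu_n$. If instead $V(0)=\infty$, then $\widehat\mu_n-\mu_n^\circ=o_\PP(r_n)$.\\
(ii) Let $p$, $\be^0$ and the law of $(\X,\mathcal C)$ vary with $n$, while $F$ and $K$ stay fixed. Suppose that $\max_i|\X_i^\top(\widehat\be_n-\be^0)|\le a_n$ with probability tending to one, where $a_nn^\kappa\to0$. Then $\widehat\mu_n-\mu=O_\PP(r_n+a_nn^\kappa)$.
\end{theorem}

Part (ii) requires neither sample splitting nor any restriction on $p$. On the slow side of the threshold, the limit law is determined by the largest residuals.

\begin{theorem}\label{T4}
Assume (A1)--(A6) and $\E\|\X\|^4<\infty$. Suppose that $\lambda_Z=-H'/H$ is eventually positive and that, for some $\theta\in[0,1/2)$,
\begin{equation}\label{RV}
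\frac{\lambda(t)}{\lambda_Z(t)}\to\theta,\qquad\frac{S(t)w(t)}{A(t)\lambda_Z(t)}\to\theta\qquad(t\to\infty).
\end{equation}
Put $\alpha_n=A(H^{-1}(1/n))$. Then $d_\tau(\widehat\mu_n-\mu)/\alpha_n$ converges in law to $W_\theta$, the limit in law as $m\to\infty$ of
\[
m^\theta(Q_m-1),\qquad Q_m=\theta\sum_{k=1}^m\frac{E_k}k\prod_{j=k+1}^m\Big(1-\frac{B_j}j\Big).
\]
Here the $E_k$ are standard exponential, the $B_j$ are Bernoulli$(\theta)$, and all are independent. We have $W_0=-1$. For $\theta>0$, $W_\theta$ is neither degenerate nor normal.
\end{theorem}

It remains to provide slope estimators. The next statement is standard in substance (Fygenson and Ritov, 1994; Cai, Huang and Tian, 2009), and we include it to cover our weak assumptions. Let $\widetilde\be_n$ minimize the Gehan loss
\[
\mathcal L_n(\bb)=n^{-1}\sum_{i,j}\delta_i(Z_j(\bb)-Z_i(\bb))_+ .
\]
Its adaptive LASSO version minimizes $\mathcal L_n(\bb)+\nu_n\sum_j|b_j|/|\widetilde\beta_{n,j}|^\gamma$, where $\gamma>0$, $n^{-1/2}\nu_n\to0$ and $n^{(\gamma-1)/2}\nu_n\to\infty$.

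\begin{proposition}\label{P1}
Assume (A1)--(A4), and let the covariance matrix of $\X$ given $\delta=1$ be nonsingular. For either estimator, $\sqrt n(\widehat\be_n-\be^0)$ has a limit law $\mathcal N_p(\mathbf 0,\boldsymbol\Sigma)$. The penalized estimator recovers the support of $\be^0$ with probability tending to one. Under (\ref{N}), the two terms in (\ref{exp}) are asymptotically independent and normal.
\end{proposition}

For example, take $\phi(t)=t$. Under (\ref{N}) and the assumptions of Proposition \ref{P1}, the fitted conditional expectile satisfies
\[
\sqrt n\big(\mathbf x^\top\widehat\be_n+\widetilde\mu_n-\mathbf x^\top\be^0-\mu\big)\xrightarrow{\ \mathcal L\ }\mathcal N\Big(0,\ \frac{\sigma^2}{d_\tau^2}+\Big(\mathbf x-\frac{\vv}{d_\tau}\Big)^\top\boldsymbol\Sigma\Big(\mathbf x-\frac{\vv}{d_\tau}\Big)\Big).
\]
The same holds for $\widehat\mu_n$ under the additional assumptions of Theorem \ref{T3}(i).

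\section{Application to Gaussian designs}\label{S4}
For Gaussian covariates and a study of finite length, the rates can be computed explicitly.

\begin{corollary}\label{C2}
Assume (A1) and (A5). Let $\X$ be Gaussian with $\mathrm{Var}(\X^\top\be^0)=s_X^2>0$, and let $\mathcal C$ be bounded and independent of $\X$.\\
(i) Let $\varepsilon$ be normal with variance $s_\varepsilon^2$, and put $R^2=s_X^2/(s_X^2+s_\varepsilon^2)$. If $R^2>1/2$, expansion (\ref{exp}) holds for $\widehat\mu_n$. If $R^2\le1/2$, then $r_n=n^{-R^2+o(1)}$. If $R^2<1/2$, Theorem \ref{T4} applies with $\theta=R^2$.\\
(ii) If $\exp(\varepsilon)$ has a Weibull law, expansion (\ref{exp}) always holds for $\widehat\mu_n$.\\
(iii) Let $\phi(t)=t$, and let $F$ be standard logistic or standard Gumbel, $F(t)=\exp(-e^{-t})$. Then
\[
r_n=\exp\big\{-(1+o(1))\,s_X\sqrt{2\log n}\big\},\qquad\widehat\mu_n-\mu=-\exp\big\{-(1+o_\PP(1))\,s_X\sqrt{2\log n}\big\}.
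\]
\end{corollary}

None of these exponents depends on the length of follow-up. In the log-normal model with the error law treated as unknown, the mean survival time is root-$n$ estimable when the covariates explain more than half of the variance of $\log T$. It is not when they explain less than half.

Gaussian covariates, uniform censoring and standard Gumbel errors form the main simulation design of Ciuperca (2024), although that paper's theory assumes bounded covariates. By (iii) and Theorem \ref{T1}, no method estimates an unknown intercept at a polynomial rate uniformly near this design. The slopes remain root-$n$ estimable by Proposition \ref{P1}.

\section{Proofs}\label{S5}
We first record two facts. Since $f(t)=\int_{-\infty}^tf'=-\int_t^\infty f'$, the Cauchy--Schwarz inequality gives $f^2\le I\min(F,S)$. Hence $S^{1/2}$ is Lipschitz. Whenever $S^a$ is Lipschitz, $S\ge S(t)/2$ on an interval $[t,t+cS(t)^a]$. As $w(s)\ge c\,w(t)$ for $s\ge t$, it follows that
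\begin{equation}\label{Alow}
A\ge c\,w\,S^{1+a}.
\end{equation}
This holds with $a=1/2$ under (A2), and with $a=\kappa$ under (A2) and (A6).

Next, the left side of (\ref{expec}) equals $\int(F-G)w\,dt$ at $m=\mu$. Its derivative in $m$ is $-\{\tau+(1-2\tau)G(\phi^{-1}(m))\}$ almost everywhere. Therefore
\begin{equation}\label{red}
\mu(G)-\mu=d_G^{-1}\int(F-G)w\,dt,
\end{equation}
where $d_G$ lies between $\tau$ and $1-\tau$. Moreover $d_G\to d_\tau$ if $\mu(G)\to\mu$ and $G\to F$ locally uniformly. It is thus enough to study
\[
U_n(\bb)=\int(\widehat S_\bb-S)w\,dt .
\]

Let $Z_{(1)}\ge Z_{(2)}\ge\cdots$ be the ordered $Z_i$, let $N(t)=\#\{i:Z_i\ge t\}$ and let $M=\sum_iM_i$. Let $1+\xi$ be the ratio of the ordinary Kaplan--Meier estimator at $\be^0$ to $S$, stopped at $Z_{(1)}$. It is a nonnegative, locally square-integrable martingale starting from one, with
\[
d\xi(t)=-(1+\xi(t-))\,\ind_{N(t)>0}\,N(t)^{-1}dM(t),\qquad d\langle M\rangle=N\,d\Lambda
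\]
(Gill, 1983; Fleming and Harrington, 1991, Chapter 3). We also use Lenglart's inequality: a locally square-integrable martingale $\mathcal M$ starting from zero satisfies $\PP[\sup|\mathcal M|>x]\le y/x^2+\PP[\langle\mathcal M\rangle_\infty>y]$. For $L\ge1$, define
\[
\Omega_L=\big\{1+\xi(t)\le L\ \text{ and }\ nH(t)\le L\max(N(t),1)\ \text{ for all }t\big\}.
\]
The first lemma uses neither (A2) nor $K>0$.

\begin{lemma}\label{L1}
As $L\to\infty$, $\PP[\Omega_L]\to1$ uniformly in $n$, $F$ and $K$. On $\Omega_L$ we have $d\langle\xi\rangle\le L^3d\Lambda/(nH)$ and, for all $r>0$ and $t_1\le Z_{(1)}$,
\begin{equation}\label{mart}
\Big|U_n(\be^0)-\int A_r\,d\xi\Big|\le2Lr+L^{3/2}n^{-1/2}\sup_{t\ge t_1}\frac{A_r(t)}{H(t)^{1/2}} .
\end{equation}
In particular, on $\{Z_{(1)}\ge t_0\}$ we have $U_n(\be^0)=O_\PP(r+\sqrt{V(r)/n})$ with universal constants.
\end{lemma}

\noindent\textbf{Proof.} The maximal inequality gives $\PP[\sup(1+\xi)>L]\le1/L$. Let $\Gamma_k$ be the points of a unit Poisson process. By the quantile transformation, $\sup_tnH(t)/\max(N(t),1)$ is stochastically bounded by $(n/\Gamma_{n+1})\sup_{k\ge0}\Gamma_{k+1}/\max(k,1)$, which is tight. The bound on $\langle\xi\rangle$ is immediate.

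Since $\widehat S_{\be^0}(t)=S(t)(1+\xi(t))\ind_{t<Z_{(1)}}$, we have
\[
U_n(\be^0)=-\int\xi\,dA-(1+\xi(\infty))A(Z_{(1)}).
\]
Write $A=A_r+\min(A,r)$. Integration by parts gives $-\int\xi\,dA_r=\int A_r\,d\xi$; there is no boundary term, because $\xi=F/S$ below the smallest residual and $AF\to0$ at $-\infty$. The other terms are at most $L(2r+A_r(Z_{(1)}))$ in absolute value. As $H\le L/n$ to the right of $Z_{(1)}$ and $A_r$ is continuous, (\ref{mart}) follows. Lenglart's inequality gives the last claim. \eop

\noindent\textbf{Proof of Theorem \ref{T1}.} \textit{(i)} Mark by $G$ the quantities attached to $G\in\mathcal F_\eta$. We have $|\log(S_G/S)|\le1$ and $w_G\le cw$. Hence $H\le cH_G$ and $A_G\le c_0A$ for some $c_0$, so that $(A_G-c_0r)_+\le c_0A_r$. Since $\lambda_G-\lambda$ vanishes on $(-\infty,t_0)$ and has $L^1$ norm at most one,
\[
\int\frac{(A_G-c_0r)_+^2}{H_G}\,d\Lambda_G+\sup_{t\ge t_0}\frac{(A_G-c_0r)_+^2}{H_G}\le c\,V(r).
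\]
Apply (\ref{mart}) under $G$ with $t_1=t_0$ and with $c_0r_n$ in place of $r$. Then use Lenglart's inequality and (\ref{red}).

\textit{(ii)} Put $r=r_n$. Choose an interval in $[t_0,\infty)$ on which $A_r^2/H$ is at least half of its supremum; one exists because $A_r$ is continuous and $H$ is nonincreasing. Let $\lambda_1=\lambda+g$, where $g\ge0$ has mass $\eta/2$ and is supported on this interval. The part of (\ref{V}) coming from $(-\infty,t_0)$ is bounded, and the supremum in (\ref{V}) is bounded away from zero for large $n$. Consequently
\[
J=\int_{t_0}^\infty\frac{A_r^2}H\,d\Lambda_1\ge c\,V(r)=c\,nr^2 .
\]
Let $k=x\,(A_r/H)\ind_{[t_0,\infty)}$ and $\lambda_2=(1+k)\lambda_1$, where $x$ is the largest number such that
\begin{equation}\label{two}
\int k\,d\Lambda_1\le\eta/2\qquad\text{and}\qquad nx^2J\le1 .
\end{equation}
Let $F_1,F_2$ have hazards $\lambda_1,\lambda_2$. The Kullback--Leibler divergence between the two laws of the sample is
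\[
n\int\{k-\log(1+k)\}S_1K\,d\Lambda_1\le\frac n2\int k^2H\,d\Lambda_1=\frac{nx^2J}2\le\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. On the other hand, $S_1(t)-S_2(t)\ge c\,S(t)\int_{-\infty}^tk\,d\Lambda_1$. Using (\ref{red}) with $F_1$ in place of $F$, and Fubini's theorem,
\[
\mu(F_1)-\mu(F_2)\ge c\int Ak\,d\Lambda_1=c\Big(xJ+r\int k\,d\Lambda_1\Big)\ge c\,r,
\]
because one of the constraints (\ref{two}) is an equality.

Finally, replace $\lambda_1-\lambda$ and $\lambda_2-\lambda$ by squares of smooth functions with compact support in $(t_0,\infty)$, with no larger mass and at $L^1$ distance at most $n^{-2}$. The new laws belong to $\mathcal F_\eta$. The laws of the sample change by $O(1/n)$ in total variation, and the expectiles by $O(n^{-2})$. Le Cam's two-point bound gives (ii). \eop

For a bounded sequence $\hh_n$ in $\R^p$, let $\bb_n=\be^0+n^{-1/2}\hh_n$. Put $H_n(t)=S(t)\PP[\log\mathcal C-\X^\top\bb_n\ge t]$, and let $V_n$ be (\ref{V}) with $H_n$ in place of $H$. Then $H_n\to H$ at continuity points of $H$, but $H_n/H$ can be very small in the tail.

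\begin{lemma}\label{L2}
Under (A1)--(A4):\\
(i) There is $c$ such that $V_n(cr_n)=O(nr_n^2)$.\\
(ii) Under (\ref{N}), there are points $z_n$ with $A(z_n)=o(n^{-1/2})$ and
\[
\lim_{t_1\to\infty}\limsup_n\Big\{\int_{t_1}^{z_n}\frac{A^2}{H_n}\,d\Lambda+\sup_{[t_1,z_n]}\frac{A^2}{H_n}\Big\}=0 .
\]
\end{lemma}

\noindent\textbf{Proof.} Take $c_1>0$ with $c_1^2\ge2\sup_n\E(\X^\top\hh_n)^2$. For integers $k\ge0$ with $2^k<n$, define
\[
u_k=\sup\{t:H(t)\ge2^k/n\},\qquad s_k=u_k-c_12^{-k/2}S(u_k)^{1/2}.
\]
Since $H$ is left-continuous, $H(u_k)\ge2^k/n$. By Chebyshev's inequality,
\[
\PP\big[n^{-1/2}|\X^\top\hh_n|>u_k-s_k\big]\le\frac{2^{k-1}}{nS(u_k)}\le\frac{K(u_k)}2 .
\]
Hence
\begin{equation}\label{Hn}
H_n(t)\ge2^{k-1}/n\qquad\text{for }t\le s_k .
\end{equation}
As $S^{1/2}$ is Lipschitz, $S(s_k)\le(1+c2^{-k/2})^2S(u_k)$. This has two consequences. First, the set $\mathcal E=\bigcup_k(s_k,u_k]$ satisfies $\int_{\mathcal E}d\Lambda\le c\sum_k2^{-k/2}\le c$. Second, by (\ref{Alow}),
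\[
A(s_k)\le A(u_k)+c\,w(u_k)S(u_k)^{3/2}\le c_2A(u_k)
\]
for some $c_2\ge1$. Put $\omega_r(x)=\sup\{A_r(t)^2/H(t):H(t)\le x\}$. Letting $t\downarrow u_k$ in this supremum, we obtain
\begin{equation}\label{Ask}
A_{c_2r}(s_k)^2\le c_2^2A_r(u_k)^2\le c_2^2\,\omega_r(2^k/n)\,2^k/n .
\end{equation}

Let $z_n=s_0$, let $t_1$ satisfy $4S(t_1)<H(t_0)$, and let $t\in[t_1,z_n]$. Take the largest $k$ with $t\le s_k$. By (\ref{Hn}), $2^{k+1}/n\le4H_n(t)\le4S(t_1)<1$. So $s_{k+1}$ is defined and is smaller than $t$, and (\ref{Ask}) gives
\[
A_{c_2r}(t)^2\le4c_2^2\,\omega_r(4S(t_1))\,H_n(t).
\]
If also $t\notin\mathcal E$, then $t>u_{k+1}$, and so $H(t)<2^{k+1}/n\le4H_n(t)$. Integrating separately over $\mathcal E$ and its complement, we find
\begin{equation}\label{star}
\int_{t_1}^{z_n}\frac{A_{c_2r}^2}{H_n}\,d\Lambda+\sup_{[t_1,z_n]}\frac{A_{c_2r}^2}{H_n}\le4\int_{t_1}^\infty\frac{A_r^2}H\,d\Lambda+c\,\omega_r(4S(t_1)).
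\end{equation}
Moreover, (\ref{Ask}) with $k=0$ gives $A(z_n)\le c_2\{r+(\omega_r(1/n)/n)^{1/2}\}$.

For (i), take $r=r_n$ and note that $\omega_r(x)\le V(r)$ when $x<H(t_0)$. Then $A(z_n)\le2c_2r_n$ for large $n$, so $A_{2c_2r_n}$ vanishes beyond $z_n$. The interval $[t_1,z_n]$ contributes $O(V(r_n))$ to $V_n(2c_2r_n)$ by (\ref{star}). The half-line $(-\infty,t_1]$ contributes $O(1)$, which is also $O(V(r_n))$. For (ii), take $r=0$ and note that $\omega_0(x)\to0$ as $x\to0$ under (\ref{N}). \eop

\noindent\textbf{Proof of Theorem \ref{T2}.} Let $\PP_n$ be the law of the sample when $\bb_n$ replaces $\be^0$ in (\ref{model}). By (A2) and (A4), the law of $(\X,\mathcal C,T)$ is differentiable in quadratic mean in the slope. So $\PP_n$ and $\PP$ are mutually contiguous (van der Vaart, 1998, Chapters 6 and 7). Under $\PP_n$, the pairs $(Z_i(\bb_n),\delta_i)$ are independently censored observations from $F$. Lemma \ref{L1} therefore applies to them, with $H_n$ in place of $H$.

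\textit{(i)} Lemmas \ref{L1} and \ref{L2}(i) give $U_n(\bb_n)=O_{\PP_n}(r_n)$. By contiguity, $U_n(\bb_n)=O_\PP(r_n)$. This holds for every bounded sequence $\hh_n$, and a ball of radius $O(n^{-1/2})$ contains a bounded number of lattice points. By (A5), $\sum_j\pi_jU_n(\bb_j)=O_\PP(r_n)$, and (\ref{red}) gives (i).

\textit{(ii)} Let $\|\cdot\|_H$ be the norm of $L^2(H\,d\Lambda)$. For smooth $g$ with compact support, put
\[
\psi_g(z,\delta)=\delta g(z)-\int_{-\infty}^zg\,d\Lambda,\qquad\Delta_n(g)=\sqrt n\,U_n(\bb_n)+n^{-1/2}\sum_i\psi_g(Z_i(\bb_n),\delta_i).
\]
We first work under $\PP_n$, with $N$, $M$, $\xi$ built from the $Z_i(\bb_n)$, and take $r=A(z_n)$. By (\ref{mart}) and Lemma \ref{L2}(ii),
\[
\Delta_n(g)=n^{-1/2}\int\Big\{g-A_r(1+\xi_-)\frac{n\ind_{N>0}}N\Big\}dM+o_{\PP_n}(1).
\]
Let $t_1$ lie beyond the support of $g$. On $(-\infty,t_1]$, both $\xi$ and $N/n-H_n$ tend to zero uniformly in probability, and $H_n$ is bounded below. By dominated convergence, the predictable variation of the martingale over this half-line tends in probability to $\int_{-\infty}^{t_1}(g-A/H)^2H\,d\Lambda$. On $\Omega_L$, the remaining variation is at most $L^3\int_{t_1}^{z_n}A^2/H_n\,d\Lambda$. By Lemma \ref{L2}(ii), the total predictable variation thus tends in probability to $\|g-A/H\|_H^2$. Lenglart's inequality and contiguity now give, for each $x>0$,
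\begin{equation}\label{Dn}
\limsup_n\PP[|\Delta_n(g)|>x]\to0\qquad\text{as }\|g-A/H\|_H\to0 .
\end{equation}

We return to $\PP$. The derivative $\psi_g'=\delta g'-g\lambda$ is bounded and continuous. Integration by parts and the identity $\lambda'S=f'+\lambda f$ give
\[
\E[\psi_g'(Z,\delta)\mid\X,D]=\int_{-\infty}^D(g'-g\lambda)f\,dt-g(D)f(D)=-\int_{-\infty}^Dg\lambda'S\,dt .
\]
By Taylor's formula and the law of large numbers,
\[
n^{-1/2}\sum_i\psi_g(Z_i(\bb_n),\delta_i)=n^{-1/2}\sum_i\int g\,dM_i+\hh_n^\top\int g\lambda'H\,\overline{\X}\,dt+o_\PP(1).
\]
Both terms on the right are continuous in $g$ for $\|\cdot\|_H$. The first has variance $\|g\|_H^2$. For the second, $K\|\overline{\X}\|^2\le\E\|\X\|^2$ gives
\[
\Big(\int|g\lambda'|H\,\|\overline{\X}\|\,dt\Big)^2\le\|g\|_H^2\,\E\|\X\|^2\int\Big(\frac{f'}f+\lambda\Big)^2dF\le9I\,\E\|\X\|^2\,\|g\|_H^2 .
\]
Here $\int\lambda^2dF\le4I$ by Hardy's inequality, since $\lambda(t)=-\E[(f'/f)(\varepsilon)\mid\varepsilon>t]$. The same bound shows that $\vv$ converges absolutely. Letting $g\to A/H$ and using (\ref{Dn}), we obtain
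\begin{equation}\label{Ulin}
\sqrt n\,U_n(\bb_n)=-n^{-1/2}\sum_i\int\frac AH\,dM_i-\vv^\top\hh_n+o_\PP(1).
\end{equation}
As in (i), this holds simultaneously at the vertices $\bb_j$. The right side is affine in $\hh_n$, so averaging with the weights $\pi_j$ replaces $\hh_n$ by $\sqrt n(\widehat\be_n-\be^0)$. By contiguity, the $\widehat F_{\bb_j}$ also tend to $F$ locally uniformly in probability. Now (\ref{red}) gives (\ref{exp}).

\textit{(iii)} It again suffices to work at $\bb_n$ under $\PP_n$. On $\Omega_L$ we have $\widehat A\le cLA$, and $\widehat A\to A$ locally uniformly in probability. By the law of large numbers, the residuals in $[-t_1,t_1]$ contribute $\int_{-t_1}^{t_1}A^2/H\,d\Lambda+o_{\PP_n}(1)$. On $\Omega_L$, the other residuals up to $z_n$ contribute at most $cL^4$ times a variable with mean
\[
\int_{-\infty}^{-t_1}\frac{A^2}{H_n}\,d\Lambda+\int_{t_1}^{z_n}\frac{A^2}{H_n}\,d\Lambda,
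\]
which is small for large $t_1$. Uncensored residuals have distinct values of $N_i$, so those beyond $z_n$ contribute at most $cL^2nA(z_n)^2\sum_kk^{-2}=o(1)$. \eop

\noindent\textbf{Proof of Corollary \ref{C1}.} The function $S\circ\phi^{-1}$ is eventually convex. For large $t$, define $t'$ by $S(t')=S(t)/2$, and put $l=\phi(t')-\phi(t)$. Beyond $\phi(t')$, this convex function lies above the extension of its chord, so $A(t')\ge\tau lS(t)/4$. Also $A(t)-A(t')\le\tau lS(t)$. Hence $A(t')\ge A(t)/5$ and
\[
\int_t^{t'}\frac{A^2}H\,d\Lambda\ge\frac{\log2}{25}\,\frac{A(t)^2}{H(t)} .
\]
Thus $\sigma^2<\infty$ implies (\ref{N}). If $\sigma^2=\infty$, then $\sqrt n\,r_n\to\infty$ and Theorem \ref{T1}(ii) applies. \eop

\noindent\textbf{Proof of Theorem \ref{T3}.} For (i), fix $B>0$ and put $a_n=n^{-1/4}$, $\ell_i=\min(Bn^{-1/2}\|\X_i\|,a_n)$ and $q=4$. For (ii), put $\ell_i=a_n$ and $q=\infty$. In both cases $a_nn^\kappa\to0$. Let
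\[
\mathcal B=\{\bb:|Z_i(\bb)-Z_i|\le\ell_i\text{ for all }i\}.
\]
In case (i), $\max_i\|\X_i\|=o_\PP(n^{1/4})$. So with probability tending to one, $\mathcal B$ contains the ball of radius $Bn^{-1/2}$ about $\be^0$. Below, constants may depend on $B$ and $L$.

\textit{Step 1: a good event.} Let $\mathcal J=\{t:nH(t)\ge1/L\}$. By (A6) and (\ref{Alow}), we have $f\le cSH^{-\kappa}$ and $Sw\le cAH^{-\kappa}$. Since $a_nn^\kappa\to0$, each of $S$, $K$, $w$ and $A$ changes by at most a bounded factor within distance $3a_n$ of a point of $\mathcal J$. For $H$ on $[t_*+1,\infty)$, this factor is $1+o(1)$.

Let $\Omega'_L$ be the part of $\Omega_L$ on which $Z_{(1)}\in\mathcal J$ and $Z_{(1)}-Z_{(2)}>2a_n$. As $H$ is continuous in the tail, $H(Z_{(1)})/H(Z_{(2)})$ is asymptotically uniform on $(0,1)$. It follows that $\lim_L\liminf_n\PP[\Omega'_L]=1$.

\textit{Step 2: close pairs.} Let $\chi_i=\#\{j\ne i:|Z_i-Z_j|\le\ell_i+\ell_j\}$, and
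\[
\gamma_i=\frac{\delta_i\chi_i}{n^2H(Z_i)^2}\ind_{Z_i\in\mathcal J},\qquad\Xi_i=\frac{\ell_iS(Z_i)w(Z_i)}{nH(Z_i)}\ind_{Z_i\in\mathcal J}+\gamma_iA(Z_i).
\]
Fix $t_1\ge\max(|t_0|,|t_*|)+2$. For $j$ to be counted in $\delta_i\chi_i$, the error $\varepsilon_i$ must fall in an interval of length $2(\ell_i+\ell_j)$ about $Z_j$, and $D_i\ge Z_j-2a_n$ must hold. Integrate first over $\varepsilon_i$, using $f\le cSH^{-\kappa}$. Then integrate over $(\X_i,D_i)$, using $\E[\ell_i\ind_{D_i\ge t}]\le\|\ell\|_qK(t)^{1-1/q}$. For $G=1$ and for $G=A$, this gives
\begin{equation}\label{pairs}
\E\sum_{i:Z_i>t_1}\gamma_iG(Z_i)\le c\,\E\Big[\big(\ell+\|\ell\|_qH(Z)^{-1/q}\big)\frac{G(Z)}{H(Z)^{1+\kappa}};\ Z>t_1-1,\ nH(Z)\ge c\Big].
\end{equation}
Since $Sw\le cAH^{-\kappa}$, the right side with $G=A$ also bounds $\E\sum_{Z_i>t_1}\Xi_i$. We evaluate it by H\"older's inequality, using that $H(Z)$ is uniform in the tail.

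For bounded $G$, it is $O(\|\ell\|_qn^{\kappa+1/q})$. This is $o(1)$ in case (i) and $O(a_nn^\kappa)$ in case (ii). In case (i) we also use (\ref{V}) and (\ref{rn}), which give $A\le r_n(1+\sqrt{nH})\le c\,r_n\sqrt{nH}$ on the set in (\ref{pairs}). Because $\kappa<1/4$, we have $H(Z)^{-1/2-\kappa}\in L^{4/3}$ and $H(Z)^{-3/4-\kappa}\in L^1$. The bound is therefore $r_n$ times a quantity that tends to zero as $t_1\to\infty$.

On $(-\infty,t_1]$, the functions $1/H$, $f$, $Sw$ and $Af$ are bounded. Indeed $Af\le cA\sqrt F\to0$ at $-\infty$, by (A3). Integrating over $\varepsilon_i$ as before, the sums of $\gamma_i$ and of $\Xi_i$ over $Z_i\le t_1$ have mean $O(\E\ell)$. In case (i), the sum of $\Xi_i$ over $Z_i<-t_1$ has mean at most $n^{-1/2}$ times a quantity that tends to zero as $t_1\to\infty$.

In summary, $\sum_i\gamma_i=o_\PP(1)$ in both cases, and $\sum_i\Xi_i=O_\PP(a_nn^\kappa)$ in case (ii). In case (i),
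\begin{equation}\label{tails}
\E\sum_{|Z_i|\le t_1}\Xi_i=O(n^{-1/2}),\qquad\lim_{t_1\to\infty}\limsup_nr_n^{-1}\,\E\sum_{|Z_i|>t_1}\Xi_i=0 .
\end{equation}

\textit{Step 3: exchanges of rank.} We work on $\Omega'_L\cap\{\sum_i\gamma_i\le1\}$. Let $N_i(\bb)$ be the rank of $Z_i(\bb)$ from the top, with censored residuals placed above uncensored ones in case of ties. The subject of rank one is the same for all $\bb\in\mathcal B$. Put $p_i(\bb)=0$ for this subject, and $p_i(\bb)=1-\delta_i/N_i(\bb)\in[1/2,1]$ for the others. Then $\widehat S_\bb(t)=\prod_{Z_i(\bb)\le t}p_i(\bb)$, and
\[
N_i(\bb)\ge\max\{N(Z_i+3a_n),1\}\ge c\,nH(Z_i).
\]
For $\bb,\bb'\in\mathcal B$, let $\chi_i(\bb,\bb')\le\chi_i$ count the subjects whose order relative to $i$ differs at $\bb$ and $\bb'$. Except at rank one,
\begin{equation}\label{logp}
|\log p_i(\bb)-\log p_i(\bb')|\le c\,\frac{\delta_i\chi_i(\bb,\bb')}{n^2H(Z_i)^2}\le c\gamma_i .
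\end{equation}
Hence, for any points $y_i$ with $|y_i-Z_i|\le a_n$,
\begin{equation}\label{sand}
e^{-c\sum\gamma_i}\,\widehat S_{\be^0}(t+a_n)\le\prod_{y_i\le t}p_i(\bb)\le e^{c\sum\gamma_i}\,\widehat S_{\be^0}(t-a_n)\le c\,S(t).
\end{equation}
In particular, $\widehat F_\bb\to F$ locally uniformly in probability, uniformly over $\mathcal B$.

We pass from $\widehat S_{\bb'}$ to $\widehat S_\bb$ in two stages. First replace the factors $p_i(\bb')$ by $p_i(\bb)$ without moving the jumps. By (\ref{sand}), the change at $t$ is at most $cS(t)$ times the sum of the left sides of (\ref{logp}) over $Z_i(\bb')\le t$. Then move the jumps one at a time. Moving the $i$th changes the product only between $Z_i(\bb')$ and $Z_i(\bb)$, and by at most $cS(Z_i)/N_i(\bb)$. This follows from (\ref{sand}) and $p_i\ge1/2$, or, at rank one, from $\widehat S_{\be^0}(Z_{(1)}-)\le LS(Z_{(1)})$. Integrating against $w$, we obtain
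\begin{equation}\label{cross}
|U_n(\bb)-U_n(\bb')|\le c\sum_i\Big\{|Z_i(\bb)-Z_i(\bb')|\frac{S(Z_i)w(Z_i)}{nH(Z_i)}+\frac{\delta_i\chi_i(\bb,\bb')A(Z_i)}{n^2H(Z_i)^2}\Big\}.
\end{equation}
The $i$th term is at most $2\Xi_i$.

\textit{Step 4: conclusion.} Take $\bb'=\be^0$ in (\ref{cross}). With Step 2, Lemma \ref{L1} and (\ref{red}), this proves (ii) and the rate in (i). If $V(0)=\infty$, then $n^{-1/2}=o(r_n)$, and (\ref{tails}) gives $U_n(\widehat\be_n)-U_n(\be^0)=o_\PP(r_n)$. Both denominators in (\ref{red}) tend to $d_\tau$, so $\widehat\mu_n-\mu_n^\circ=o_\PP(r_n)$.

Now assume (\ref{N}). Cover the ball of radius $Bn^{-1/2}$ by a bounded number of balls of radius $\epsilon n^{-1/2}$ with centers in it. Let $\bb$ lie in the ball with center $\bb'$, and put $\ell_i'=\epsilon n^{-1/2}\|\X_i\|$. Up to a constant depending on $t_1$, the terms of (\ref{cross}) with $|Z_i|\le t_1$ sum to at most
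\[
\frac1n\sum_i\ell_i'+\frac1{n^2}\sum_{i\ne j}\delta_i\ind\{|Z_i(\bb')-Z_j(\bb')|\le\ell_i'+\ell_j'\}.
\]
Since $f$ is bounded, the second sum has mean at most $c\epsilon n^{-1/2}$. As a $U$-statistic with an indicator kernel, it has variance $O(n^{-3/2})$. So with probability tending to one, the display is at most $c\epsilon n^{-1/2}$ at all centers. The other terms of (\ref{cross}) are controlled by (\ref{tails}), and (\ref{Ulin}) holds at each center. Let $n\to\infty$, $\epsilon\to0$, $t_1\to\infty$ and $L\to\infty$, in this order. This shows that (\ref{Ulin}) holds uniformly in $\|\hh\|\le B$. Together with (A5) and (\ref{red}), it gives (\ref{exp}) for $\widehat\mu_n$. \eop

\noindent\textbf{Proof of Theorem \ref{T4}.} By (\ref{RV}), $S$ and $A$ are regularly varying functions of $H$, both with index $\theta$. In the tail $d\Lambda\le-dH/H$. Since $\theta<1/2$, Karamata's theorem gives, for fixed $x>0$ and large $n$,
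\begin{equation}\label{kar}
\int_{nH\ge x}\frac{A^2}{nH}\,d\Lambda+\sup_{t\ge t_0,\ nH\ge x}\frac{A^2}{nH}\le c\,\alpha_n^2x^{2\theta-1},\qquad\int_{nH\ge x}\frac{d\Lambda}{nH}\le\frac cx .
\end{equation}
In particular $V(\alpha_n)=O(n\alpha_n^2)$, so $r_n=O(\alpha_n)$. Also $V(0)=\infty$. By Theorem \ref{T3}(i) and (\ref{red}), it suffices to find the limit of $U_n(\be^0)/\alpha_n$.

Let $\zeta=Z_{(m+1)}$, which is a stopping time. Splitting the integral at $\zeta$ gives
\[
U_n(\be^0)=\int_{-\infty}^\zeta A\,d\xi+A(\zeta)(1+\xi(\zeta))(Q_{m,n}-1),
\]
where
\[
Q_{m,n}=\frac{S(\zeta)}{A(\zeta)}\sum_{k=1}^m\ \prod_{j=k+1}^m\Big(1-\frac{\delta_{(j)}}j\Big)\int_{Z_{(k+1)}}^{Z_{(k)}}w\,dt .
\]
For large $m$, $nH(\zeta)\in[m/2,2m]$ with high probability. Lemma \ref{L1}, (\ref{kar}) and Lenglart's inequality show that the integral against $d\xi$ is $O_\PP(\alpha_nm^{\theta-1/2})$ and that $\xi(\zeta)=O_\PP(m^{-1/2})$, as $n\to\infty$ and then $m\to\infty$. Moreover $(1+\xi(\zeta))Q_{m,n}\le L$ on $\Omega_L$. Thus, in the same sense,
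\begin{equation}\label{appr}
U_n(\be^0)/\alpha_n=\{A(\zeta)/\alpha_n\}(Q_{m,n}-1)+O_\PP(m^{\theta-1/2}).
\end{equation}

Fix $m$. Since $\PP[\delta=1\mid Z=t]=\lambda(t)/\lambda_Z(t)\to\theta$, the pairs $(nH(Z_{(k)}),\delta_{(k)})$, $k\le m+1$, converge jointly to $(\Gamma_k,B_k)$. By (\ref{RV}), $w\,dt=(\theta+o(1))(A/S)\,d(-\log H)$, and $A/S$ varies slowly in $H$. The variables $E_k=k\log(\Gamma_{k+1}/\Gamma_k)$ are independent standard exponentials. So the main term of (\ref{appr}) converges in law to $\Gamma_{m+1}^\theta(Q_m-1)$. By (\ref{appr}), these laws form a Cauchy sequence in the Prokhorov metric, and $U_n(\be^0)/\alpha_n$ converges to their limit. Since $\Gamma_{m+1}/m\to1$, this limit is $W_\theta$.

For $\theta=0$ we have $Q_m=0$. For $\theta>0$, the coefficient of $E_1$ in $m^\theta Q_m$ is $\theta m^\theta\prod_{j=2}^m(1-B_j/j)$, which has a positive limit almost surely. Passing to a joint limit along a subsequence, $W_\theta$ has the law of $\Pi E_1+W'$, with $\Pi>0$ and $E_1$ independent of $(\Pi,W')$. Its right tail is therefore at least exponential. \eop

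\noindent\textbf{Proof of Proposition \ref{P1}.} The kernel of $\mathcal L_n$ has gradient $\delta_1(\X_1-\X_2)\ind_{Z_2(\bb)\ge Z_1(\bb)}$. Put $\bb=\be^0+\mathbf u$ and $s=(\X_2-\X_1)^\top\mathbf u$. After symmetrization, the expected gradient is
\[
\tfrac12\E\Big[(\X_1-\X_2)\int_{-\infty}^{\min(D_1,D_2-s)}\{S(t+s)f(t)-S(t)f(t+s)\}\,dt\Big]=\mathbf J\mathbf u+o(\|\mathbf u\|),
\]
by dominated convergence, since $f$ is bounded and $f'\in L^1$. With $D_*=\min(D_1,D_2)$,
\[
\mathbf J=\tfrac12\E\Big[(\X_1-\X_2)(\X_1-\X_2)^\top\Big\{2\int_{-\infty}^{D_*}f^2dt+S(D_*)f(D_*)\Big\}\Big].
\]
The factor in braces is positive when $F(D_1)F(D_2)>0$, so $\mathbf J$ is positive definite. The H\'ajek projection of the gradient at $\be^0$ has summands $\boldsymbol\zeta_i=\int H(\X_i-\overline{\X})\,dM_i$. For $\mathbf u=n^{-1/2}\hh$, the remainder of the kernel after linearization is at most $|s|\ind_{|\varepsilon_1-Z_2|\le|s|}$, whose second moment is $o(1/n)$. Therefore
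\[
\mathcal L_n(\be^0+n^{-1/2}\hh)-\mathcal L_n(\be^0)=\hh^\top n^{-1/2}\sum_i\boldsymbol\zeta_i+\tfrac12\hh^\top\mathbf J\hh+o_\PP(1).
\]
By convexity this holds uniformly on compact sets (Pollard, 1991). It follows that $\sqrt n(\widetilde\be_n-\be^0)=-\mathbf J^{-1}n^{-1/2}\sum_i\boldsymbol\zeta_i+o_\PP(1)$.

In the variable $\hh$, the penalty has slope $o_\PP(1)$ on the support of $\be^0$. Off the support, it is a sum of terms $|h_j|$ with coefficients tending to infinity. The localized loss has an $O_\PP(1)$ Lipschitz constant on compact sets, by convexity. So the minimizer is $O_\PP(1)$ and, with probability tending to one, vanishes off the support. On the support it has the above expansion, with the corresponding blocks of $\mathbf J$ and $\boldsymbol\zeta_i$. Finally,
\[
\E\Big[\boldsymbol\zeta_1\int\frac AH\,dM_1\Big]=\int A(t)\,\E[(\X-\overline{\X}(t))\ind_{Z\ge t}]\,d\Lambda(t)=\mathbf 0,
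\]
and the central limit theorem completes the proof. \eop

\noindent\textbf{Proof of Corollary \ref{C2}.} Let $\varphi$ and $\overline\Phi$ be the standard normal density and survival function. We have $K(t)=\E\,\overline\Phi((t-\mathcal G)/s_X)$, where $\mathcal G=\log\mathcal C-\E\X^\top\be^0$ is bounded above. For every $\kappa\in(0,1)$, $\varphi\le c\,\overline\Phi^{1-\kappa}$, so Jensen's inequality gives $|K'|\le cK^{1-\kappa}$. All the listed error laws satisfy $f\le cS^{1-\kappa}$, (A2) and (A3). Hence (A6) holds.

For each $\epsilon>0$, the values $\mathcal G<-\epsilon t$ make a negligible contribution to $K(t)$ and $K'(t)$ as $t\to\infty$. Mills' ratio then gives $-K'/K\sim t/s_X^2$ and $\log K\sim-t^2/(2s_X^2)$.

\textit{(i)} For both choices of $\phi$, $\lambda\sim Sw/A\sim t/s_\varepsilon^2$. So the limits (\ref{RV}) equal $R^2$, and $A^2/H=A^{2-1/R^2+o(1)}$. If $R^2>1/2$, this gives (\ref{N}). Otherwise $V(r)=r^{2-1/R^2+o(1)}$ as $r\to0$. For the lower bound, use the point where $A=2r$. For the upper bound, use that $\Lambda=O(\log(1/r))$ on $\{A>r\}$. Now solve (\ref{rn}).

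\textit{(ii)} Here $S$ decreases doubly exponentially, while $1/K=\exp(O(t^2))$. So (\ref{N}) holds.

\textit{(iii)} Here $\lambda\to1$ and $A\sim\tau e^{-t}$, so (\ref{RV}) holds with $\theta=0$. As in (i), $\log V(r)\sim\log^2(1/r)/(2s_X^2)$, which gives $r_n$. Also $H^{-1}(1/n)\sim s_X\sqrt{2\log n}$, and Theorem \ref{T4} gives the last statement. \eop

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Akritas, M.G. (2000). The central limit theorem under censoring. \emph{Bernoulli} 6, 1109--1120.

Andrews, D.W.K. and Schafgans, M.M.A. (1998). Semiparametric estimation of the intercept of a sample selection model. \emph{Rev. Econ. Stud.} 65, 497--517.

Bickel, P.J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.

Buckley, J. and James, I. (1979). Linear regression with censored data. \emph{Biometrika} 66, 429--436.

Cai, T., Huang, J. and Tian, L. (2009). Regularized estimation for the accelerated failure time model. \emph{Biometrics} 65, 394--404.

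Ciuperca, G. (2024). Right-censored models by the expectile method. arXiv:2402.03203.

Ciuperca, G. (2025). Right-censored models on massive data. arXiv:2502.00178.

Ding, Y. and Nan, B. (2015). Estimating mean survival time: when is it possible? \emph{Scand. J. Statist.} 42, 397--413. arXiv:1307.8369.

Fleming, T.R. and Harrington, D.P. (1991). \emph{Counting Processes and Survival Analysis}. Wiley.

Fygenson, M. and Ritov, Y. (1994). Monotone estimating equations for censored data. \emph{Ann. Statist.} 22, 732--746.

Gill, R. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Ann. Statist.} 11, 49--58.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.

Klaassen, C.A.J. and Putter, H. (2005). Efficient estimation of Banach parameters in semiparametric models. \emph{Ann. Statist.} 33, 307--346.

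Lai, T.L. and Ying, Z. (1991). Large sample theory of a modified Buckley--James estimator for regression analysis with censored data. \emph{Ann. Statist.} 19, 1370--1402.

Newey, W.K. and Powell, J.L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

Schick, A., Susarla, V. and Koul, H. (1988). Efficient estimation of functionals with censored data. \emph{Statist. Decisions} 6, 349--360.

Seipp, A., Uslar, V., Weyhe, D., Timmer, A. and Otto-Sobotka, F. (2021). Weighted expectile regression for right-censored data. \emph{Stat. Med.} 40, 5501--5520.

Stute, W. (1995). The central limit theorem under random censorship. \emph{Ann. Statist.} 23, 422--439.

Tsiatis, A.A. (1990). Estimating regression parameters using linear rank tests for censored data. \emph{Ann. Statist.} 18, 354--372.

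van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Van Keilegom, I. and Akritas, M.G. (1999). Transfer of tail information in censored regression models. \emph{Ann. Statist.} 27, 1745--1784.

Wang, S., Nan, B., Zhu, J. and Beer, D.G. (2008). Doubly penalized Buckley--James method for survival data with high-dimensional covariates. \emph{Biometrics} 64, 132--140.

Ying, Z. (1993). A large sample study of rank estimation for censored regression data. \emph{Ann. Statist.} 21, 76--99.

Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101, 1418--1429.
\endgroup
\end{document}
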